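# Interactive Screening with Disadvantaged Agents

Claude

*Autonomous unpublished manuscript*

A school wants to admit skilled students. A test score is the product of skill and effort, and each student has a private budget on effort. For two skill levels, Beyhaghi, Camara, Hartline, Johnsen and Long (2023) found the best *rule* mapping a score to a probability of admission. This paper considers every procedure to which the school could commit in that model. The school may hold lotteries before the test, test repeatedly, or conceal the passing score. Effort is sunk and voluntary, so the only available penalty is rejection.

Our main result holds for any finite set of types, with arbitrary correlation between skill and budget. Rules can lose a factor logarithmic in the spread of the unqualified students' skills, and we determine the worst-case factor up to an additive 1. Allowing a lottery *before* the test reduces the worst-case factor to exactly 2, although each student still sits only one test. With $R$ sittings the factor is at most $1+6/\sqrt R$, and the optimum over all procedures has a fully polynomial-time approximation scheme. For two skill levels, we reduce the problem to an explicit two-parameter family of procedures.

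## 1 Introduction

A middling test score may come from a skilled student with little time to prepare, or from a less skilled student with plenty of time. Beyhaghi et al. (2023) showed that a lottery helps to separate them. If the score earns only a chance of admission, the less skilled student no longer finds it worth the effort. In their mechanisms the student works first and the school randomizes afterward.

This paper asks what a school can achieve when it also chooses the order of events. The order matters even with three students. The first is highly skilled and can reach a score of $1/2$. The other two have a low skill of 1. One of them is disadvantaged and falls just short of $1/2$, and the other is advantaged and can reach 1. A cutoff at $1/2$ admits both the skilled student and the advantaged one.

Now add an optional track, which invites a student with probability $\sqrt e/2\approx0.82$. An invited student works until her score reaches a hidden target, and is then admitted. The target is the smaller of $1/2$ and a standard exponential variable. The disadvantaged low-skill student gains nothing from this track, and the skilled student prefers the cutoff. The advantaged student is willing to switch, because the track saves her effort. Her admission probability falls from 1 to about $0.82$, and nobody's utility changes.

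The general problem differs from selling to a budgeted buyer. A seller can verify a budget with a refundable bond, or by occasionally demanding the whole budget under threat of a large penalty. A school can neither refund effort nor compel it. A student who overstates her means can hope to be admitted early, and leave if she is not.

Our main result (Theorem 3.1) compares restricted formats with the best procedure of any kind. Let $\kappa$ be the ratio of the largest to the smallest skill among students whom the school does not want. The worst cases over finite joint distributions are as follows.

| Format | Worst-case ratio of the optimum to the format's best value |
|---|---|
| One test, then a lottery | between $1+\ln\kappa$ and $2+\ln\kappa$ |
| A lottery, one test, then a lottery | exactly $2$ |
| At most $R$ sittings | between $1+\frac1{12R}$ and $1+\frac6{\sqrt R}$ |

The first ratio grows logarithmically even when skill and budget are independent. We leave open the exact rate in the last row. The optimum itself can be approximated within $1+\epsilon$ in polynomial time (Corollary 3.2). For two skill levels, the track in the example is the only kind that needs to be added to a rule (Theorem 4.1).

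**Related Works.** The model is due to Beyhaghi et al. (2023), who show that with two skill levels the best rule is a "slanted stair" with at most one jump. Our proofs do not use their theorem. In strategic classification, Hu et al. (2019) study unequal manipulation costs and Braverman and Garg (2020) study randomized decisions. Qian and Yu (2026) optimize over rules when manipulation ability is private. Luebber et al. (2023) use simulations to argue for holding grant lotteries before proposals are written.

For monetary budgets, see Che and Gale (2000), Bhattacharya et al. (2010), Pai and Vohra (2014), and Devanur and Weinberg (2017). That literature uses bonds or random charges to prevent overstated budgets. Carbajal and Mu'alem (2026) show that preventing overstatement can raise revenue by an unbounded factor. Here, overstatement has to be deterred by the timing of effort alone.

Several ingredients are familiar. Ely and Szydlowski (2020) withhold the difficulty of a task to keep an agent working. A constant hazard rate sustains indifference in the war of attrition (Maynard Smith, 1974). Proposition 2.5 is a revelation principle in the spirit of Myerson (1986). Rescaling all prices to control the direction of deviations resembles the discounting argument of Madarász and Prat (2017). Averaging over shifted grids follows Hochbaum and Maass (1985).

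## 2 Setting and Basic Structures

An *admission game* consists of a threshold $\tau>0$ and a distribution on a finite set of types. Type $\theta$ has probability $p_\theta$, skill $s_\theta>0$ and budget $b_\theta\in(0,1]$. Effort $e\le b_\theta$ produces observable quality $s_\theta e$. The largest quality the type can produce is her *reach*,
$$B_\theta=s_\theta b_\theta\le s_\theta .$$
If she is admitted with probability $x$ and produces expected quality $z$, her utility is $x-z/s_\theta$. We call $x$ the *admission* and $z$ the *cost*.

The principal's *value* is $\sum_\theta w_\theta x_\theta$, with *weights* $w_\theta=p_\theta(s_\theta-\tau)$. A type is *low* if $s_\theta\le\tau$ and *high* otherwise. The *spread* $\kappa$ is the ratio of the largest low skill to the smallest, or 1 if there are no low types.

**Fact 2.1 (Single crossing).** *Suppose agents with skills $s<s'$ have the same options. Every best response of $s'$ has at least the admission of every best response of $s$.*

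Indeed, adding $sx-z\ge sx'-z'$ to $s'x'-z'\ge s'x-z$ gives $(s'-s)(x'-x)\ge0$.

### 2.1 Generalization of Rules to Procedures

**Definition 2.2.** A *procedure* is a possibly randomized protocol to which the principal commits. The two parties exchange messages, the agent adds to her cumulative quality, and the principal finally admits or rejects her. Her total quality cannot exceed her reach in any realization. She may quit at any moment, losing at most her admission.

A *sitting* is a stretch of work during which the agent receives no information. An *$R$-sitting procedure* has at most $R$ sittings on every path. A general procedure may give feedback continuously. A *rule* is a function $y$: the agent produces one quality $q$ and is admitted with probability $y(q)$.

An *outcome* $(x_\theta,z_\theta)_\theta$ arises from a procedure and a best response for each type. As in Beyhaghi et al., ties may be broken in the principal's favor. Write $\mathrm{RULE}$, $\mathrm{OPT}_R$ and $\mathrm{OPT}$ for the suprema of the value over rules, $R$-sitting procedures and all procedures. Then
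$$0\le \mathrm{RULE}\le \mathrm{OPT}_1\le \mathrm{OPT}_2\le\dots\le \mathrm{OPT}.$$

### 2.2 Tests with Hidden Targets

We work with an accounting device in which probabilities are not normalized and some cost may be charged in advance.

**Definition 2.3.** A *test* is a pair $(\alpha,f)$, where $\alpha$ is a finite measure on a bounded set of *targets* in $[0,\infty)$ and $f\ge0$ is a *fee*. Declining the test gives admission and cost zero. *Stopping at $r$* gives admission and cost
$$A(r)=\alpha([0,r]),\qquad Z(r)=f+\int\min\{t,r\}\,d\alpha(t).$$
Stopping at or beyond the largest target *completes* the test and gives its *totals*.

A *track* is a finite list of tests, and a *menu* is a finite set of tracks. A *play of reach $r$* selects a track, and for each of its tests either declines or stops at a point at most $r$. Admissions and costs add across tests.

Fees do not count toward the reach of a play. The next lemma converts them into actual work.

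**Lemma 2.4 (Implementation).** *Let a track have targets at most $B$, where $B>0$, and totals $(x,z)$ with $x\le1$ and $z\le B$. There is a procedure in which*

1. *some strategy of reach $B$ yields $(x,z)$, and*
2. *for every skill and every $r$, no strategy of reach $r$ is better than the best play of reach $r$.*

*If each test has at most $R$ targets, the procedure has at most $R$ sittings.*

*Proof.* Let test $i$ have totals $(x_i,z_i)$, and call it *cheap* if $z_i<Bx_i$. For a cheap test, continuity gives $r_i\in[0,B]$ with $\int\max\{t,r_i\}\,d\alpha_i=z_i$. Its *rolling version* draws a hidden $t$ from $\alpha_i/x_i$ and admits the agent when her quality reaches $\max\{t,r_i\}$.

Suppose this version is run with probability $x_i$. Quitting before $r_i$ is no better than declining. Quitting at $r\ge r_i$ gives admission $A_i(r)$ and cost $z_i-\int(t-r)^+d\alpha_i=Z_i(r)$. With at most $R$ targets, at most $R$ sittings are needed.

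Pool all tests that are not cheap together with a fraction $\pi$ of every cheap test, and let $(x_0,z_0)$ be the pooled totals. If $z\ge Bx$, take $\pi=1$. Otherwise choose $\pi$, by continuity, so that $z_0=Bx_0$. The principal draws and announces one of the following.

- With probability $z_0/B$, the agent is asked for quality $B$. If she produces it, she is admitted with probability $Bx_0/z_0$.
- With probability $(1-\pi)x_i$, she is offered the rolling version of cheap test $i$.

These probabilities sum to $\max\{x,z/B\}\le1$. With the remaining probability she is rejected. Full compliance yields $(x,z)$, and every strategy is at best a mixture of plays of the same reach. ∎

**Proposition 2.5 (Revelation).** *A vector $(x_\theta,z_\theta)_\theta$ is an outcome if and only if $x_\theta\le1$ and $z_\theta\le\min\{B_\theta,s_\theta x_\theta\}$ for each $\theta$, and there are tests $(\alpha_\theta,f_\theta)$ with targets at most $B_\theta$ and totals $(x_\theta,z_\theta)$ such that*
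$$Z_\theta(r)\ \ge\ z_{\theta'}+s_{\theta'}\big(A_\theta(r)-x_{\theta'}\big)\qquad\text{for all }\theta,\theta'\text{ and all }r\le B_{\theta'}.\tag{IC}$$

*Proof.* Given an outcome, let $Q$ be the total quality that $\theta$ produces and let $X$ indicate her admission. Let $\alpha_\theta(\cdot)=\Pr[X=1,\,Q\in\cdot\,]$ and $f_\theta=\mathbf E[Q(1-X)]$. Type $\theta'$ can imitate $\theta$ and quit when continuing would take her past $r$. This gives admission at least $A_\theta(r)$ and cost at most $\mathbf E\min\{Q,r\}\le Z_\theta(r)$, which proves (IC). The option of quitting at once gives $z_\theta\le s_\theta x_\theta$.

Conversely, implement each test by Lemma 2.4 and let the agent choose among them. ∎

## 3 The Value of Interaction for Arbitrary Skill and Budget Types

**Theorem 3.1 (Main Result).** *Every admission game satisfies the following.*

1. $\mathrm{OPT}\le 2\cdot\mathrm{OPT}_1$.
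2. $\mathrm{OPT}\le(1+6/\sqrt R)\cdot\mathrm{OPT}_R$ *for every $R\ge1$.*
3. $\mathrm{OPT}\le(2+\ln\kappa)\cdot\mathrm{RULE}$.

*Conversely, among games with correlated skill and budget:*

4. *The constant 2 in part 1 cannot be lowered.*
5. *For every $R$, some game has $\mathrm{OPT}>(1+\frac1{12R})\cdot\mathrm{OPT}_R$.*
6. *For every $\kappa>1$ and $c<1+\ln\kappa$, some game with spread $\kappa$ has $\mathrm{OPT}_1>c\cdot\mathrm{RULE}$.*

*Among games with independent skill and budget:*

7. *For every integer $k\ge1$, some game with $\kappa<2^k$ has $\mathrm{OPT}_1>(k/7)\cdot\mathrm{RULE}$.*

**Corollary 3.2 (Running Time).** *Given an admission game with rational data and $\epsilon>0$, a procedure of value at least $\mathrm{OPT}/(1+\epsilon)$ can be computed in time polynomial in the input length and $1/\epsilon$.*

### 3.1 Discussion of Theorem 3.1

The procedure in part 1 conceals no target. The student picks a track, the school draws a required score and announces it, and the student decides whether to work.

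The value is a difference of gains and losses that may nearly cancel, so approximating the two separately would not suffice. Parts 1 and 2 instead hold type by type. Let $\gamma$ be the factor, taken slightly above 2 in part 1. Every high type, however small her budget, receives *at least* $1/\gamma$ of her original admission probability. Every low type receives *at most* $1/\gamma$ of hers.

Parts 1 and 2 also hold under a capacity constraint $\sum_\theta p_\theta x_\theta\le C$ with $C>0$. An initial public lottery makes the set of $R$-sitting outcomes convex, and rejecting everyone is strictly feasible. By Lagrangian duality, the constrained value is $\inf_{\nu\ge0}[\mathrm{OPT}_R(\tau+\nu)+\nu C]$, where the argument denotes the threshold. Apply the theorem at each threshold $\tau+\nu$.

### 3.2 The Proof of Theorem 3.1

This section proves parts 1–3, and Appendix A proves parts 4–7. We first reduce the task to building a menu that offers each type her original admission at a somewhat higher cost. We then show that every procedure already incurs a certain minimum cost. That bound pays for revealing the targets.

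Fix an outcome $(x_\theta,z_\theta)_\theta$, and tests as in Proposition 2.5.

**Definition 3.3.** For $\gamma\ge1$, a menu is a *$\gamma$-cover* if, for every type $\theta$:

- (a) some play of reach $B_\theta$ has admission $x_\theta$ and cost at most $\gamma B_\theta$;
- (b) some best play of $\theta$ has admission at most $x_\theta$.

**Lemma 3.4 (Covers suffice).** *Suppose a $\gamma$-cover has at most $R$ targets per test. Then some $R$-sitting procedure admits each low type with probability at most $x_\theta/\gamma$ and each high type with probability at least $x_\theta/\gamma$.*

*Proof.* The *clipped* version of $\theta$ has skill $\hat s_\theta=\min\{s_\theta,\tau\}$ and reach $B_\theta$. By (b) and Fact 2.1, it has a best play with admission $a\le x_\theta$. Let $z$ be the cost of this play. Comparison with the play in (a) gives
$$z+\hat s_\theta(x_\theta-a)\le\gamma B_\theta.\tag{1}$$

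Turn the play into a new track. Delete the declined tests. Replace a test $(\alpha,f)$ stopped at $r$ by the restriction of $\alpha$ to $[0,r]$, with fee $f+r\,\alpha((r,\infty))$. The new track has totals $(a,z)$ and targets at most $B_\theta$. None of its plays is better than the corresponding play of the cover.

If $\theta$ is high, append a test with mass $x_\theta-a$ at target 0 and fee $\tau(x_\theta-a)$. This test is worth zero to skill $\tau$ and at most zero to lower skills. Hence, in the menu of new tracks, completing her own track is a best play for every clipped type.

Divide all masses and fees by $\gamma$, and call the results the *final tracks*. By (1), Lemma 2.4 applies to each of them. Offer all the resulting procedures. A low type has a best response with admission at most $x_\theta/\gamma$. The clipped version of a high type has a best response with admission exactly $x_\theta/\gamma$. By Fact 2.1, the high type herself receives at least that. ∎

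View admission probability as a stack of *layers* $\xi\in(0,1]$, and define
$$\ell(r)=\min\{x_\theta: B_\theta\ge r\},\qquad \rho(\xi)=\max\{B_\theta: x_\theta<\xi\}.$$
An empty minimum is 1 and an empty maximum is 0. Both functions are nondecreasing step functions, and for $r>0$,
$$\rho(\xi)\ge r\iff \ell(r)<\xi.\tag{2}$$
Every type who can exceed $\rho(\xi)$ already receives layer $\xi$. It is therefore safe to offer that layer at an announced target just above $\rho(\xi)$. The next lemma shows that hidden targets save at most half the cost of doing so.

**Lemma 3.5 (Cost bound).** *Every type satisfies $\int_0^{x_\theta}\rho(\xi)\,d\xi\le2z_\theta$.*

*Proof.* We first prove, by induction on types in increasing order of $x_\theta$, that
$$D(r):=Z_\theta(r)-\tfrac12\int_0^r\big(x_\theta-\ell(t)\big)\,dt\ \ge\ 0\qquad\text{for }r\le B_\theta.\tag{3}$$
The function $D$ is Lipschitz and $D(0)\ge0$. Since $Z_\theta'=x_\theta-A_\theta$ almost everywhere,
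$$D'(r)=\tfrac12\big(x_\theta+\ell(r)\big)-A_\theta(r).$$
It suffices to show that this expression is nonnegative whenever $D(r)<0$.

Choose $\theta'$ with $B_{\theta'}\ge r$ and $x_{\theta'}=\ell(r)\le x_\theta$. If $x_{\theta'}=x_\theta$, the claim follows from $A_\theta(r)\le x_\theta$. Otherwise the induction hypothesis gives $z_{\theta'}\ge Z_{\theta'}(r)\ge\frac12\int_0^r(x_{\theta'}-\ell)$. Using $D(r)<0$ and $r\le B_{\theta'}\le s_{\theta'}$, we obtain
$$Z_\theta(r)-z_{\theta'}<\tfrac r2\,(x_\theta-x_{\theta'})\le\tfrac{s_{\theta'}}2\,(x_\theta-x_{\theta'}).$$
Now (IC) gives $A_\theta(r)\le\frac12(x_\theta+x_{\theta'})$. This proves (3).

By (2), the integral in the lemma equals $\int_0^h(x_\theta-\ell)$, where $h=\rho(x_\theta)$. If $h\le B_\theta$, apply (3). Otherwise take $\theta'$ with $B_{\theta'}=h$ and $x_{\theta'}<x_\theta$. Then (IC) at $r=B_\theta$ and (3) for $\theta'$ give
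$$z_\theta\ \ge\ z_{\theta'}+h\,(x_\theta-x_{\theta'})\ \ge\ \tfrac12\int_0^h(x_\theta-\ell).\qquad∎$$

**Lemma 3.6 (One sitting).** *For all sufficiently small $\delta>0$, there is a $2(1+\delta)$-cover with one target per test.*

*Proof.* Let $\gamma=2(1+\delta)$, with $\delta$ small enough that $(1+\delta)B\le B'$ for any two reaches $B<B'$. The track of $\theta$ has two parts.

- Each layer $\xi\le\ell(B_\theta)$ receives target $(1+\delta)\rho(\xi)$, which is at most $B_\theta$ by (2). Layers with the same target form one test with no fee.
- The layers in $(\ell(B_\theta),x_\theta]$ form a *last test* with target $B_\theta$. By (2), they have $\rho(\xi)\ge B_\theta$.

Without fees, completing the track costs at most $(1+\delta)\int_0^{x_\theta}\rho\le\gamma z_\theta$, by Lemma 3.5. Set the fee of the last test so that the total cost is exactly $\gamma z_\theta$. This gives (a).

For (b), suppose $\theta'$ plays the track of $\theta$ and obtains admission above $x_{\theta'}$. Any layer she passes in the first part has $\rho(\xi)<B_{\theta'}$, so $\xi\le\ell(B_{\theta'})\le x_{\theta'}$. She must therefore pass the last test. Hence $B_\theta\le B_{\theta'}\le s_{\theta'}$, and completing all the other tests can only help her.

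Her play is thus no better than $(x_\theta,\gamma z_\theta)$, where $x_\theta>x_{\theta'}$. By (IC),
$$\gamma(z_\theta-z_{\theta'})\ge\gamma s_{\theta'}(x_\theta-x_{\theta'})\ge s_{\theta'}(x_\theta-x_{\theta'}).$$
Completing her own track is at least as good. ∎

With more sittings, we announce only the order of magnitude of the target and round the rest to a grid.

**Lemma 3.7 (Several sittings).** *Let $R\ge1$, $\eta>0$ and $\lambda=1+\eta$. There is a $\gamma$-cover with at most $R$ targets per test, where*
$$\gamma=1+2\eta+\frac{2\lambda}{\eta R}.$$
*Each target is 0, a reach, or an integer power of $\lambda$ in $[\lambda^{-R}B_{\min},B_{\max}]$, where $B_{\min}$ and $B_{\max}$ are the smallest and largest reaches.*

*Proof.* **Cuts.** Fix a residue modulo $R$. Let $c_0<c_1<\cdots$ be the powers of $\lambda$ whose exponents have this residue, starting from the largest one that is at most $B_{\min}$. Put $\xi_j=\ell(c_j)$. Layers $\xi\le\xi_0$ have $\rho(\xi)=0$, and layers in $(\xi_j,\xi_{j+1}]$ have $c_j\le\rho(\xi)<c_{j+1}$. Set $c(\xi)=0$ in the first case and $c(\xi)=c_j$ in the second. Define the nondecreasing *surcharge*
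$$E(a)=\int_0^a\big(c(\xi)+\eta\rho(\xi)\big)\,d\xi.$$
Let $m_0=0$. For $j\ge1$ with $c_j\le B_{\max}$, let $m_j=\min\{Z_\theta(c_j):B_\theta\ge c_j\}$. Let $Q_\theta(\xi)=\min\{r:A_\theta(r)\ge\xi\}$ be the original target of layer $\xi\le x_\theta$.

**Blocks.** Suppose $c_j\le h\le\min\{c_{j+1},B_\theta\}$ and $\xi_j\le y\le x_\theta$. The *block* $T(j,\theta,h,y)$ is a test made of the layers in $(\xi_j,y]$. For such a layer put
$$v(\xi)=\max\big\{c_j,\ \min\{Q_\theta(\xi),\rho(\xi)\}\big\}\le\rho(\xi).$$
Its target $t(\xi)$ is the smaller of $h$ and the least power of $\lambda$ strictly above $v(\xi)$. The function $t$ is nondecreasing and takes at most $R$ values. Moreover,
$$t\le\max\big\{c_j,\min\{Q_\theta,h\}\big\}+\eta\rho.$$
For $r\le h$ we have $Z_\theta(h)-Z_\theta(r)=\int_0^{x_\theta}(\min\{Q_\theta,h\}-r)^+d\xi$. Therefore, for $c_j\le r\le h$ and $\xi_j\le a\le y$,
$$\int_a^y\big(t(\xi)-r\big)\,d\xi\ \le\ Z_\theta(h)-Z_\theta(r)+\eta\int_a^y\rho.\tag{4}$$
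Choose the fee so that completing the block costs
$$Z_\theta(h)+E(y)-m_j-E(\xi_j).\tag{5}$$
This fee is nonnegative. To see this, use (4) with $(r,a)=(c_j,\xi_j)$, together with $m_j\le Z_\theta(c_j)$ and $c(\xi)\ge c_j$.

**Tracks.** The *common block* $C_j$ is $T(j,\theta,c_{j+1},\xi_{j+1})$, for a type $\theta$ that attains $m_{j+1}$. Now let $\theta$ be any type, with $c_J\le B_\theta<c_{J+1}$. Her track consists of

- a free test with mass $\xi_0$ at target 0,
- the common blocks $C_0,\dots,C_{J-1}$, and
- the block $T(J,\theta,B_\theta,x_\theta)$.

The costs (5) telescope, so the totals of the track are $(x_\theta,\ z_\theta+E(x_\theta))$.

**Property (b).** Consider a play of $\theta'$ with admission above $x_{\theta'}$. Since $\xi_0\le x_{\theta'}$, some block gives her positive admission. Let $T(j,\theta,h,y)$ be the last such block. We may assume that she stops at one of its targets $r$, so $c_j\le r\le B_{\theta'}$. In this block she passes the layers from $\xi_j$ to some $a$. Earlier tests give her at most $\xi_j$, so $a>x_{\theta'}\ge\ell(r)$.

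We claim that $a\le A_\theta(r)$.

- If $r<h$, every passed layer has $v(\xi)<r$. Those above $\ell(r)$ have $\rho(\xi)\ge r$ by (2), so they have $Q_\theta(\xi)<r$. The claim follows.
- If $r=h$, then $a=y$. The block is not a common block, because those have $y=\ell(h)$. Thus $a=x_\theta=A_\theta(r)$.

Her cost in the block is (5) minus $\int_a^y(t-r)$. By (4), and then by (IC) and the claim, this is at least
$$Z_\theta(r)+E(a)-m_j-E(\xi_j)\ \ge\ \big[z_{\theta'}+E(x_{\theta'})-m_j-E(\xi_j)\big]+s_{\theta'}(a-x_{\theta'}).$$
Because $B_{\theta'}\ge c_j$, her own track also begins with the free test and $C_0,\dots,C_{j-1}$. The bracket is the cost of completing the rest of it. Let her treat those first tests as before and complete the rest of her own track. She loses admission $a-x_{\theta'}$ and saves cost at least $s_{\theta'}(a-x_{\theta'})$. The new play is at least as good, and its admission is at most $x_{\theta'}$.

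**Averaging.** We now have one menu for each of the $R$ residues. Combine them: a combined track takes any one track from each menu and divides all masses and fees by $R$. The agent's choice separates across residues, so (b) persists.

When $\rho(\xi)>0$, the $R$ values of $c(\xi)$ are distinct powers of $\lambda$, each at most $\rho(\xi)$. Their sum is at most $\rho(\xi)\lambda/\eta$. By Lemma 3.5, completing her own tracks costs type $\theta$ at most
$$z_\theta+\Big(\eta+\frac{\lambda}{\eta R}\Big)\int_0^{x_\theta}\rho\ \le\ \gamma z_\theta\ \le\ \gamma B_\theta.$$
This gives (a). ∎

**Lemma 3.8 (Rules).** *The value of the outcome is at most $(2+\ln\kappa)\cdot\mathrm{RULE}$.*

*Proof.* If there are no low types, admit everyone. Otherwise let $s^-$ and $s^+$ be the smallest and largest low skills. Put $Y(q)=\max\{x_\theta:B_\theta\le q\}$, with empty maximum 0, and
$$u(t,r)=\max_{0\le q\le r}\big(Y(q)-q/t\big).$$
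Let $q(t,r)$ be the least maximizer. It is nondecreasing in $r$, is at most $\min\{t,r\}$, and satisfies $q(t,q(t,r))=q(t,r)$. The maximum is effectively over finitely many $q$, so
$$u(s,r)=u(s^-,r)+\int_{s^-}^s\frac{q(t,r)}{t^2}\,dt.\tag{6}$$
Any type can imitate a type of no greater reach, so $x_\theta\ge u(s_\theta,B_\theta)$. The definitions also give $x_\theta\le u(s^+,B_\theta)+\min\{1,B_\theta/s^+\}$.

Consider three weighted families of rules.

- *Deterministic thresholds*, weighted by the increments of $u(s^-,\cdot)$. Their total weight is at most 1. Every type is willing to meet any threshold within her reach, so her weighted admission is $u(s^-,B_\theta)$.
- *The rules $y_t(r)=q(t,r)/t$*, with weight $dt/t$ for $t\in[s^-,s^+]$. Skills $s\le t$ abstain. A skill $s>t$ has utility at most $q(t,r)(1/t-1/s)$ at quality $r$, so producing $q(t,B_\theta)$ is optimal for her.
- *The rule $y(r)=\min\{1,r/s^+\}$*, with weight 1. Low types abstain, and high types receive $y(B_\theta)$.

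By (6), a low type's total weighted admission is $u(s_\theta,B_\theta)\le x_\theta$. A high type's is $u(s^+,B_\theta)+\min\{1,B_\theta/s^+\}\ge x_\theta$. The total weight is at most $2+\ln\kappa$. ∎

*Proof of parts 1–3.* Part 1 follows from Lemmas 3.4 and 3.6 as $\delta\to0$. Part 2 follows from Lemmas 3.4 and 3.7 with $\eta=1/\sqrt R$, which gives $\gamma=1+4/\sqrt R+2/R$. Part 3 is Lemma 3.8. ∎

*Proof of Corollary 3.2.* Take $\eta=1/\lceil6/\epsilon\rceil$ and $R=\eta^{-2}$. The targets permitted in Lemma 3.7 form a grid of polynomial size and bit length, which does not depend on the outcome.

Maximize $\sum_\theta w_\theta x_\theta$ over tests supported on this grid, subject to the conditions of Proposition 2.5 with the clipped skills $\hat s_\theta$ in place of $s_\theta$. Between grid points, $A_\theta$ is constant and $Z_\theta$ is nondecreasing. So (IC) is needed only at grid points, and the problem is a linear program of polynomial size.

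Given any outcome, apply Lemma 3.7 and take the final tracks from the proof of Lemma 3.4. Merge each track into one test by adding measures and fees. Merging keeps the totals and only removes plays, so the result is feasible. The program's value is therefore at least $\mathrm{OPT}/(1+\epsilon)$.

Implement an optimal solution by Lemma 2.4. Low types receive their prescribed admission, and high types receive at least theirs by Fact 2.1. ∎

## 4 Procedures for 2-skill Types

Suppose there are two skills $s_L<\tau<s_H$, and rescale quality so that $s_L=1$. For $q,\phi\ge0$ with $q+\phi\le1$, the procedure $M(q,\phi)$ offers two options.

- **Slanted stair.** The rule $y_{q,\phi}(r)=\min\{1,\ r+\phi\cdot\mathbf 1[r\ge q]\}$.
- **Rolling admission.** The agent is invited with probability $\phi e^q\le(1-q)e^q\le1$. If invited, she is admitted on reaching the hidden target $\min\{T,q\}$, where $T$ is standard exponential.

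**Theorem 4.1.** *In a game with two skills, $M(q,\phi)$ has an outcome that admits a high type with probability $y_{q,\phi}(B_\theta)$ and a low type with probability $\phi e^q\cdot\mathbf 1[B_\theta\ge q]$. For every outcome of every procedure, some $M(q,\phi)$ has at least the same value.*

The slanted stair has the shape found by Beyhaghi et al., up to the convention at the jump. Let $q,\phi>0$. Offered alone, it admits a low type who can reach the jump with probability at least $q+\phi$. Rolling admission lowers this strictly, because $\phi(e^q-1)\le(1-q)(e^q-1)<q$.

*Proof.* In rolling admission, quitting at $r<q$ gives admission and cost both equal to $\phi e^q(1-e^{-r})$. Completing gives admission $\phi e^q$ and cost $\phi e^q-\phi$. An agent with skill 1 and reach $B$ therefore has maximum utility $\phi\cdot\mathbf 1[B\ge q]$, and the stated behavior of low types is optimal.

The same agent also attains this utility by producing $\min\{B,1-\phi\}$ on the stair. By Fact 2.1, a high type with reach $B$ receives at least $y_{q,\phi}(B)$. She receives no more, since admission equals cost plus the utility of skill 1.

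Now take any outcome, with tests as in Proposition 2.5, and let
$$U(r)=\max\Big\{0,\ \max_\theta\max_{r'\le r}\big(A_\theta(r')-Z_\theta(r')\big)\Big\}.$$
This function is nondecreasing and right-continuous. Put $q(v)=\min\{r:U(r)\ge v\}$. A high type with reach $B$ satisfies
$$x_\theta\le\min\{1,\ B+U(B)\}.\tag{7}$$
A low type with reach $B$ has $z_\theta=x_\theta-U(B)$. Also $Z_\theta'=x_\theta-A_\theta\ge x_\theta-U-Z_\theta$ almost everywhere. Multiplying by $e^r$ and integrating over $[0,B]$ gives $e^Bz_\theta\ge(e^B-1)x_\theta-\int_0^Be^rU(r)\,dr$. Hence
$$x_\theta\ \ge\ e^BU(B)-\int_0^Be^rU(r)\,dr\ =\ \int_0^{U(B)}e^{q(v)}\,dv.\tag{8}$$

Let $r^*=\min\{r:r+U(r)\ge1\}$ and $\phi=1-r^*$. Then $U\le\phi$ below $r^*$, and $U(r^*)\ge\phi$. If $\phi=0$, then (7) shows that $M(0,0)$ is at least as good as the outcome.

Otherwise draw $v$ uniformly from $(0,\phi]$. Since $q(v)\le r^*$, the procedure $M(q(v),\phi)$ is defined. On average it admits a high type with probability $B+U(B)$ if $B<r^*$, and with probability 1 otherwise. It admits a low type with average probability $\int_0^{\min\{\phi,U(B)\}}e^{q(v)}dv$. By (7) and (8), its average value is at least that of the outcome, so some $v$ suffices. ∎

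## A Deferred Proofs of the Lower Bounds

We specify games by their weights. Any weights with the signs of $s_\theta-\tau$ arise from some distribution, up to a common positive factor that does not affect ratios.

### A.1 Proof that the Factor 2 is Tight (Part 4)

For $s=1,\dots,N$, take a low type with skill $s$, reach $s$ and weight $-1$. Take $\tau=N+1$ and one high type $H$ with skill $N+3$, reach 1 and weight $N$.

**One sitting gives at most 1.** Low type $s$ can imitate any other type, quitting instead whenever the sitting calls for quality above $s$. This only removes events on which her payoff would be negative. Hence $V_s:=sx_s-z_s\ge sx_\theta-z_\theta$ for every $\theta$. With $V_0=0$, it follows that $V_s-V_{s-1}\le x_s$. Therefore
$$\sum_s x_s\ \ge\ V_N\ \ge\ Nx_H-1,$$
and $\mathrm{OPT}_1\le1$.

**Hidden targets give nearly 2.** Let $\epsilon=2/(3+\ln N)$. Give $H$ the test with mass $\epsilon$ at target 1 and fee $1-\epsilon$. Give low type 1 the empty test. For low type $\sigma\ge2$, take fee $\epsilon/(2\sigma)$, let $A_\sigma=0$ below 1, and let
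$$A_\sigma(r)=\epsilon\Big(1-\frac1{2r}-\frac1{2\sigma}\Big)\qquad\text{for }1\le r\le\sigma.$$
Then $x_\sigma=\epsilon(1-1/\sigma)$, and $Z_\sigma(r)=\epsilon\big(1+\frac12\ln r-\frac r{2\sigma}\big)$ on $[1,\sigma]$. For $1\le r\le\min\{s,\sigma\}$,
$$sA_\sigma(r)-Z_\sigma(r)=\epsilon\Big[s-1-\frac12\Big(\frac sr+\ln r\Big)-\frac{s-r}{2\sigma}\Big]\ \le\ \epsilon\Big[s-\frac32-\frac12\ln s\Big].$$
Equality holds at $r=\sigma=s$. The right side is positive for $s\ge2$ and negative for $s=1$. Completing the test of $H$ gives $\epsilon s-1=\epsilon[s-\frac32-\frac12\ln N]$, which is no larger. Stopping below 1 gives no admission. So every low type is content with her own test.

Type $H$ can obtain admission at most $\epsilon/2$ from the other tests. Her own gives utility $\epsilon-1/(N+3)\ge\epsilon/2$. All admissions are at most 1, and each cost is at most the type's reach. By Proposition 2.5,
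$$\mathrm{OPT}\ \ge\ \epsilon\sum_{s=1}^N\frac1s\ \longrightarrow\ 2.\qquad∎$$

### A.2 Proof that No Fixed Number of Sittings is Optimal (Part 5)

Let $\beta_R(d)=(1-d/R)^R$ for $R\ge1$, and let $\beta_0=0$. Take a strategy with at most $R$ sittings, admission $x$ and cost $z$, and let $d\in[0,1]$. We claim that an agent with skill 1 and reach $d$ can follow it and quit so that her utility $v$, counting quitting as rejection, satisfies $0\le v\le x$ and
$$x-z\le v+\beta_R(d)\,(x-v).\tag{9}$$

For $R=0$, take $v=x$. For $R\ge1$, the claim is linear in $(x,z,v)$. We may therefore condition on what the agent knows as her first sitting begins, including the quality $t$ that it calls for.

If $t>d$, she quits. Then $v=0$ and $x-z\le(1-d)x\le\beta_R(d)x$.

If $t\le d$, let $v'$ be her expected continuation utility from the induction hypothesis, and put $\beta=\beta_{R-1}(d-t)$. She obtains $v=\max\{0,v'-t\}$, and
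$$x-z\le(1-\beta)v'+\beta x-t\le v+\beta(x-v-t)\le v+\beta(1-t)(x-v).$$
The AM–GM inequality gives $\beta(1-t)\le\beta_R(d)$, which proves (9).

Now use the game from the introduction. Two low types have skill 1. One has reach $d<1/2$ and weight $-1$, and the other has reach 1 and weight $-1/2$. A high type has reach $1/2$ and weight 1. Denote their admissions by $x_0$, $x$ and $x_H$, and write $\beta=\beta_R(d)\ge1/2$.

The advantaged low type can imitate the high type, so her utility is at least $x_H-1/2$. By (9), it is at most $x_0+\beta x$. Hence
$$\mathrm{OPT}_R\le\max_{x\ge0}\Big[\min\big\{1,\tfrac12+\beta x\big\}-\frac x2\Big]=1-\frac1{4\beta}.$$
The procedure $M(\frac12,\frac12)$ has value $1-\sqrt e/4<0.59$. As $d\to1/2$, the quantity $1/\beta$ tends to $(1-\frac1{2R})^{-R}\ge\sqrt e\,(1+\frac1{8R})$. The ratio of these two values thus tends to at least
$$1+\frac{\sqrt e}{32\cdot0.59\,R}>1+\frac1{12R}.\qquad∎$$

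### A.3 Proof that Rules Lose a Logarithmic Factor (Parts 6 and 7)

A *pair* consists of a low type with skill $s_i$, reach $B_i$ and weight $-m_i$, and a high type with the same reach and weight $m_i$. Write $b_i=B_i/s_i$. By Fact 2.1, a pair never contributes negative value.

**Lemma A.1.** *Consider $k$ pairs with $B_1<\dots<B_k$.*

1. *If $s_1\le\dots\le s_k$ and $m_1+\dots+m_j\le Cs_j$ for all $j$, the pairs contribute at most $CB_k$ under any rule.*
2. *If $\sum_ib_i\le\beta<1$, they contribute at least $(1-\beta)\sum_im_ib_i$ under some one-sitting procedure that admits nobody with reach below $B_1$.*

*Proof.* For part 1, let low type $i$ choose quality $q_i$ under the rule $y$. If $j>i$ and $q_j<q_i$, then
$$y(q_i)-y(q_j)\le(q_i-q_j)/s_j\le(q_i-q_j)/s_i.$$
So $q_j$ is also a best response of $i$, and it has smaller admission. We may therefore assume that $q_1\le\dots\le q_k\le q_{k+1}:=B_k$.

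Let high type $i$ choose $h\le B_i$. If $h\le q_i$, then $y(h)\le y(q_i)$. Otherwise, move from $q_i$ to $h$ through the intermediate points $q_j$. Optimality of $q_j$ bounds the rise of $y$ on the step leaving $q_j$ by the length of that step divided by $s_j$. In either case,
$$y(h)-y(q_i)\le\sum_{j\ge i}\frac{q_{j+1}-q_j}{s_j}.$$
Multiplying by $m_i$ and summing gives at most $C\sum_j(q_{j+1}-q_j)\le CB_k$.

For part 2, put $h_i=b_1+\dots+b_i$ and $a_i=h_{i-1}/(1-b_i)$, so that $a_i\le h_i\le\beta$. For each $i$, offer two options.

- Produce $B_i$, and then be admitted with probability $h_i$.
- Be invited with probability $a_i$, and if invited, be admitted on producing $B_i$.

Both options give low type $i$ utility $h_{i-1}$. Earlier options have admission at most $h_{i-1}$, and later ones are out of her reach. So both are best responses, and we let her take the second. By Fact 2.1, high type $i$ receives at least $h_i$. The difference in admission is at least $h_i-a_i=(1-a_i)b_i$. ∎

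**Correlated types.** Take $s_i=\kappa^{(i-1)/(k-1)}$ and $m_i=s_i-s_{i-1}$, with $s_0=0$. Take increasing reaches in $[\epsilon,\epsilon+\epsilon^2]$, any $\tau>\kappa$, and any high skill. Lemma A.1 gives $\mathrm{RULE}\le\epsilon+\epsilon^2$. As $\epsilon\to0$, it also gives
$$\mathrm{OPT}_1\ge(1-o(1))\,\epsilon\,\Big[1+(k-1)\big(1-\kappa^{-1/(k-1)}\big)\Big].$$
The bracket tends to $1+\ln\kappa$ as $k\to\infty$. This proves part 6.

**Independent types.** Let $\mu=2^{1/(2k)}$. For $i=1,\dots,k$, take low skills $s_i=(2\mu)^i$ and high skills $2^ks_i$, with $\tau=2^{k+1}$. Then $\kappa<2^k$. Independently of skill, draw the budget $2^{-n}$ with probability proportional to $2^n$, for $n=1,\dots,N$. Choose the skill distribution so that $(s_i,2^{-n})$ has weight $-2^n$ and $(2^ks_i,2^{-n})$ has weight $2^{n-k}$.

For $n\le N-k$, the types $(s_i,2^{-n})$ and $(2^ks_i,2^{-n-k})$ form a pair with reach $2^{i-n}\mu^i$. These reaches are distinct. The unpaired high types have total weight below $2k$. The unpaired low types have reach below $2^{2k-N}$.

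Group the pairs by $d=n-i$, which gives fewer than $N$ groups. Within a group, part 1 of Lemma A.1 applies with $C=2^{d+1}$ and largest reach at most $2^{-d}\sqrt2$. Hence $\mathrm{RULE}\le3N+2k$.

Apply part 2 of the lemma to the pairs with $2k\le n\le N-2k$. The budgets of their low types sum to at most $k2^{1-2k}\le1/2$, and each pair has $m\,b=1$. No unpaired low type is admitted. The remaining pairs and the unpaired high types contribute nonnegative value. Hence $\mathrm{OPT}_1\ge k(N-4k)/2$.

The ratio of the two bounds tends to $k/6$ as $N\to\infty$. This proves part 7. ∎
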